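# Accurate Recurrent Neural Filters Encode the Posterior Distribution of a Signal Observed in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—A recurrent neural network (RNN) filter is trained to output a conditional mean only. We prove that an accurate one must also carry the posterior distribution in its hidden state. Suppose that the observation is a sensor value plus independent standard Gaussian noise, and that the network estimates this value within L₁-distance ε of the optimal filter. We give a convex program that recovers the posterior of any d linear functionals of the sensor value from the network alone. If the sensor is linear and the process noise contributes covariance at least qI to it, the mean total variation error is O(ε^β) for every β < q/(1+q). No decoder attains an exponent larger than q/(1+q). For arbitrary sensors we obtain a logarithmic rate in a weak metric, optimal up to an iterated logarithm. The constants do not depend on the dynamics, the state dimension, the time or the network. For observable systems with a tight signal and additive nondegenerate Gaussian process noise, the unobserved coordinates are encoded too, although we obtain no rate. For observable systems, the conditional mean of the sensor value has an exact finite dimensional recursion only if a finite dimensional filter exists.**

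***Index Terms*—Recurrent neural networks, Nonlinear filtering, Sufficient statistics, Finite dimensional filter, Uncertainty quantification.**

## I. Introduction

Neural filtering goes back at least to Lo [2], who approximated the optimal filter by an RNN on a finite time interval. Chen, Tao, Xu and Yau [1], and Bishop and Bonilla [3], obtained approximations for unbounded time. These time-uniform results start from a finite dimensional statistic with a stable recursion, and build a network whose hidden state imitates it. In [1] the statistic is that of a finite dimensional filter (FDF), so it determines the whole posterior.

The training algorithm of [1], however, never sees this statistic. It only minimizes the mean square error of a point estimate. This raises the converse question. *Must a network that estimates well have learned a sufficient statistic, and can the posterior be read from it?*

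Experiments suggest that recurrent and other sequence models do form internal representations of posteriors [4]–[6]. For recursive ridge regression, it is known that an exact recurrent state must store more than its output [7].

For an *exact* conditional mean in Gaussian noise, Tweedie's formula [8] determines the prior, and derivatives of the conditional mean give the posterior cumulants [9], [10]. A trained network is not exact, and an average error gives no control of its derivatives. Stability is known when the estimator is nearly linear [11]. In continuous time, Weissman [12] identified the cost of a mismatched filter with a relative entropy between observation laws.

In discrete time the estimation error is a distance between score functions. Such a distance controls the underlying densities under a logarithmic Sobolev inequality [13]. In general it does not, because scores are almost blind to the weights of separated modes [14]. Since the predictive densities of a nonlinear filter can have arbitrarily separated modes, this route gives no bound that is uniform over systems.

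We show that this blindness does not affect the *posterior* of the observed variables. The main contributions are the following.

- For every signal observed in independent Gaussian noise, the posterior marginals of the sensor value can be decoded from any accurate recursive estimator of that value (Theorem 1). We assume no FDF, stability, ergodicity or regularity of the drift. The decoder needs no training data.
- For linear sensors with process noise of level q > 0, the best decoding exponent is exactly q/(1+q). Without this smoothing the best rate is logarithmic (Theorems 1 and 3).
- For tight observable systems with additive nondegenerate Gaussian process noise, the hidden state is approximately sufficient for the entire signal (Theorem 2). For observable systems, an exact recursion for the conditional mean of the sensor value yields an FDF (Corollary 2). This is a converse to the construction in [1].

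Two ideas in the proof are borrowed. Closeness of scores has been exploited within the components of a mixture in [15], [16], and logarithmic convexity is a classical tool for the backward heat equation [17]. Our main step is a reweighting of two Gaussian mixtures that removes the mismatch between their modes while changing their posteriors very little.

Section II contains the preliminaries. Section III constructs and analyzes the decoder. Section IV treats unobserved coordinates and FDFs. Section V proves that the rates are optimal, and Section VI concludes.

## II. Preliminaries

### A. Notations

We write $N_\tau$ for the density of $\mathcal N(0,\tau I)$, and $\vartheta(r)$ for the probability that a standard normal variable exceeds $r$. The norm $\|\cdot\|_1$ is the $L^1$ norm of a density or the total variation norm of a signed measure. For probability measures,

$$\mathrm{TV}(\pi,\pi')=\tfrac12\|\pi-\pi'\|_1,\qquad d_{BL}(\pi,\pi')=\sup_{|\psi|\le1,\ \mathrm{Lip}(\psi)\le1}|\pi(\psi)-\pi'(\psi)|.$$

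The orthogonal projection on a subspace $V$ is $P_V$. On $\mathbb R^d$ we use the locally integrable weight

$$\omega(t):=1+|t|^{1-d}.$$

### B. Discrete filtering problems

We consider the system

$$x_k=f(x_{k-1})+g(x_{k-1})w_{k-1},\qquad y_k=h(x_k)+v_k, \tag{1}$$

where $x_k\in\mathbb R^n$, $y_k\in\mathbb R^m$, and $f,g,h$ are Borel. The variables $x_0$, $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,I_m)$ are independent. Any nonsingular observation covariance is reduced to $I_m$ by whitening.

Put $Y_k=(y_1,\dots,y_k)$ and $z_k=h(x_k)$. We call $z_k$ the *sensor value* and assume $\mathbb E|z_k|<\infty$.

**Assumption 1** (level $q\ge0$). *Possibly on a larger probability space, $z_k=\mu_k+\sqrt q\,e_k$, where $e_k$ and $v_k$ are independent standard Gaussian vectors, jointly independent of $(Y_{k-1},\mu_k)$.*

Assumption 1 always holds with $q=0$. It holds with $q>0$ if $h(x)=Hx$ and $Hg(x)Qg(x)^{\mathrm T}H^{\mathrm T}\succcurlyeq qI$ for all $x$. Indeed, given the past, $z_k$ is then Gaussian with covariance at least $qI$. We set

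$$\alpha:=\frac q{1+q}.$$

If $y=z+v$ with $v$ standard Gaussian and independent of $z$, and $p$ is the density of $y$, then Bayes' rule gives

$$\mathbb E[z|y]=y+\nabla\log p(y),\qquad \mathbb E\big[e^{t\cdot(z-y)}\big|y\big]=e^{|t|^2/2}\,\frac{p(y+t)}{p(y)}. \tag{2}$$

### C. Recursive filters

A *recursive filter* is a system

$$s_k=\Phi(s_{k-1},y_k),\qquad \hat z_k=\Gamma(s_{k-1},y_k), \tag{3}$$

with a Euclidean hidden state, a deterministic $s_0$, and Borel maps $\Phi,\Gamma$. This covers the networks of [1], [3] and gated RNNs. Its error in a subspace $V\subset\mathbb R^m$ is

$$\varepsilon_k(V):=\mathbb E\big|P_V(\hat z_k-\mathbb E[z_k|Y_k])\big|,\qquad \varepsilon_k:=\varepsilon_k(\mathbb R^m).$$

Suppose that $h(x)=Hx$ and a network outputs $\hat x_k$. We then take $\hat z_k=H\hat x_k$. For square integrable variables, orthogonality of the conditional mean gives

$$\varepsilon_k^2\le\|H\|^2\Big(\mathbb E|\hat x_k-x_k|^2-\mathbb E\big|\mathbb E[x_k|Y_k]-x_k\big|^2\Big). \tag{4}$$

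Thus $\varepsilon_k$ is controlled by the excess of the loss used in [1].

For a nonlinear sensor, $h(x_k)$ has to be among the training targets. Some such requirement is necessary. If $f$ is odd, $g$ is constant, $h$ is even and $x_0$ is symmetric, then $\mathbb E[x_k|Y_k]=0$, and a constant hidden state estimates $x_k$ optimally.

### D. Gaussian smoothing

We use the Maurey–Pisier inequality [18]. If $e$ is standard Gaussian and $\chi$ is locally Lipschitz with $\chi(\xi+\sqrt\tau e)$ integrable, then

$$\mathbb E\big|\chi(\xi+\sqrt\tau e)-(\chi*N_\tau)(\xi)\big|\le\sqrt{\pi\tau/2}\;\mathbb E|\nabla\chi(\xi+\sqrt\tau e)|. \tag{5}$$

The next two lemmas are proved in the appendices.

**Lemma 1.** *Let $\Delta$ be a finite signed measure on $\mathbb R^d$. Let $0<\eta<\sigma<\tau$ and $\beta=(\sigma-\eta)/\tau$. Then*

$$\|\Delta*N_\sigma\|_1\le(2\tau/\eta)^{d/2}\,\|\Delta*N_\tau\|_1^{\beta}\,\|\Delta\|_1^{1-\beta}.$$

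**Lemma 2.** *There is $C=C(d,\tau)$ such that, for every bounded locally Lipschitz $\chi$ and every $\xi\in\mathbb R^d$,*

$$N_\tau(\xi)\,\big|\chi(0)-(\chi*N_\tau)(\xi)\big|\le C\int\omega(t)\,|\nabla\chi(t)|\,N_\tau(t-\xi)\,dt.$$

## III. Decoding the Posterior from the Hidden State

### A. Algorithm

Fix a subspace $V\subset\mathbb R^m$ of dimension $d$, and identify it with $\mathbb R^d$. Our target is

$$\pi_k^V:=\mathrm{Law}(P_Vz_k\,|\,Y_k).$$

For a probability measure $\lambda$ on $\mathbb R^d$ whose Laplace transform is everywhere finite, put

$$M_\lambda(t):=e^{\alpha|t|^2/2}\int e^{t\cdot u}\lambda(du).$$

This is the moment generating function of $\lambda*\mathcal N(0,\alpha I)$.

**Algorithm 1** (Posterior decoder).

*Require:* the map $\Gamma$, the pair $(s_{k-1},y_k)$, and parameters $\alpha$, $\gamma>0$, $\varepsilon\in(0,1]$.

1. Keep the hidden state fixed and perturb the current observation:
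$$b(t):=P_V\big(\Gamma(s_{k-1},y_k+t)-y_k\big),\qquad t\in V.$$
2. Choose $\hat\lambda$ with $\mathcal L(\hat\lambda)\le\inf\mathcal L+\varepsilon$, where
$$\mathcal L(\lambda):=\int\omega(t)\,e^{-(1+\gamma)|t|^2/2}\Big(\big|\nabla M_\lambda(t)-b(t)M_\lambda(t)\big|+\varepsilon M_\lambda(t)\Big)dt. \tag{6}$$
3. Output $\hat\pi_k:=\hat\lambda*\mathcal N(P_Vy_k,\alpha I)$.

Since $M_\lambda$ is linear in $\lambda$, the functional $\mathcal L$ is convex. It is Borel in $(s_{k-1},y_k,\lambda)$, so $\hat\lambda$ can be chosen as a universally measurable function of $(s_{k-1},y_k)$ [19, Proposition 7.50]. Our results hold for any such choice.

### B. A comparison lemma

The following lemma compares two measures through the logarithmic gradients of their Laplace transforms. These gradients need only agree where *both* transforms are large.

**Lemma 3.** *Let $\tau,\theta>0$ and $\sigma=\theta\tau^2/(1+\theta\tau)$. Let $0<\eta<\sigma$ and $\beta=(\sigma-\eta)/\tau$. For probability measures $\lambda,\lambda'$ on $\mathbb R^d$, define*

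$$P(t)=e^{-|t|^2/(2\tau)}\int e^{t\cdot u}\lambda(du),$$

*and define $P'$ in the same way from $\lambda'$. Suppose that $\mathcal M:=\int(P+P')<\infty$, and put*

$$D:=\int\omega\,\min(P,P')\,\big|\nabla\log(P/P')\big|.$$

*Then, with $C=C(d,\tau)$,*

$$\|(\lambda-\lambda')*N_\theta\|_1\le C\Big(D+\big(\eta(\tau-\sigma)\big)^{-d/2}D^\beta\mathcal M^{1-\beta}\Big).$$

*Proof.* We first write both measures as posteriors. We then reweight their priors, and finally deconvolve.

*Step 1:* Define $\nu$ by requiring that $N_\tau(\xi)\nu(d\xi)$ be the law of $\tau u$ for $u\sim\lambda$. Define $\nu'$ likewise. Completing the square gives

$$P=\nu*N_\tau,\qquad P'=\nu'*N_\tau,\qquad \|\nu\|_1+\|\nu'\|_1=\mathcal M.$$

For a finite signed measure $\Delta$, let

$$\Pi\Delta(x):=\int N_\theta(x-\xi/\tau)\,N_\tau(\xi)\,\Delta(d\xi).$$

Then $\Pi\nu=\lambda*N_\theta$ and $\Pi\nu'=\lambda'*N_\theta$.

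Our choice of $\sigma$ means that $\theta=\sigma/(\tau(\tau-\sigma))$. Hence, with $x'=(\tau-\sigma)x$,

$$N_\theta(x-\xi/\tau)\,N_\tau(\xi)=(\tau-\sigma)^d\,N_\sigma(x'-\xi)\,N_{\tau-\sigma}(x'),$$

because the two sides are the same joint Gaussian density of $(x,\xi)$. It follows that

$$\|\Pi\Delta\|_1\le\big(2\pi(\tau-\sigma)\big)^{-d/2}\|\Delta*N_\sigma\|_1. \tag{7}$$

*Step 2:* Put

$$\chi=\min(1,P'/P),\qquad\chi'=\min(1,P/P').$$

These functions are locally Lipschitz, and $\chi P=\chi'P'$. Since $P(0)=P'(0)=1$, we have $\chi(0)=\chi'(0)=1$. Moreover, almost everywhere,

$$P|\nabla\chi|\le\min(P,P')\,|\nabla\log(P/P')|, \tag{8}$$

and the same bound holds for $P'|\nabla\chi'|$.

Let $a=\chi*N_\tau$ and $a'=\chi'*N_\tau$, which take values in $[0,1]$. By Eq. (5) and Eq. (8),

$$\|\chi P-(a\nu)*N_\tau\|_1\le\int\mathbb E\big|\chi(\xi+\sqrt\tau e)-a(\xi)\big|\,\nu(d\xi)\le\sqrt{\pi\tau/2}\int P|\nabla\chi|\le CD.$$

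The same holds for the primed quantities. Since $\chi P=\chi'P'$, the measure $\Delta:=a\nu-a'\nu'$ satisfies

$$\|\Delta*N_\tau\|_1\le CD,\qquad\|\Delta\|_1\le\mathcal M. \tag{9}$$

The reweighting hardly changes the posteriors. Indeed, Lemma 2, the identity $\chi(0)=1$ and Eq. (8) give

$$\|\Pi\nu-\Pi(a\nu)\|_1\le\int N_\tau(\xi)\,|1-a(\xi)|\,\nu(d\xi)\le C\int\omega P|\nabla\chi|\le CD, \tag{10}$$

and similarly for $\nu'$.

*Step 3:* By Eq. (10),

$$\|\Pi\nu-\Pi\nu'\|_1\le CD+\|\Pi\Delta\|_1.$$

The last term is bounded by Eq. (7), Lemma 1 and Eq. (9). □

### C. Error analysis

**Theorem 1** (Decoding theorem). *Let Eq. (3) be any recursive filter for system Eq. (1), and let $\dim V=d$.*

*(a) Suppose that Assumption 1 holds with $q>0$. For $0<\gamma<\alpha/2$ and $0<\varepsilon\le1$, Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{TV}(\pi_k^V,\hat\pi_k)\le C\,\varepsilon^{\alpha-2\gamma}\Big(1+\frac{\varepsilon_k(V)}{\varepsilon}\Big), \tag{11}$$

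*where $C$ depends only on $d,q,\gamma$.*

*(b) For an arbitrary sensor, run Algorithm 1 with $\alpha=0$ and $\gamma=1$. If $\varepsilon_k(V)\le\varepsilon\le\varepsilon_0(d)$, then*

$$\mathbb E\,d_{BL}(\pi_k^V,\hat\pi_k)\le C(d)\sqrt{\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}}. \tag{12}$$

*Proof.* We show that the true posterior nearly minimizes $\mathcal L$, and then compare it with $\hat\lambda$ by Lemma 3. For part (b), take $q=0$ throughout.

*Step 1:* Let $\mathcal G$ be generated by $Y_{k-1}$ and $P_{V^\perp}y_k$. Write $y,z,\mu$ for the projections of $y_k,z_k,\mu_k$ on $V$. The projections of $e_k$ and $v_k$ on $V$ are independent of $(\mathcal G,\mu)$. Also, $\mathcal G$ and $y$ together generate the same σ-field as $Y_k$.

Given $(\mathcal G,y,\mu)$, the law of $z-y$ is $\mathcal N((1-\alpha)(\mu-y),\alpha I)$. Therefore

$$\pi_k^V=\lambda*\mathcal N(y,\alpha I),\qquad\lambda:=\mathrm{Law}\big((1-\alpha)(\mu-y)\,\big|\,Y_k\big).$$

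Let $p$ be the density of $y$ given $\mathcal G$. For $y'\in V$, put

$$\bar z(y')=y'+\nabla\log p(y'),\qquad G(y')=P_V\Gamma(s_{k-1},\,y'+P_{V^\perp}y_k).$$

The functions $p,\bar z,G$ are $\mathcal G$-measurable, and

$$\mathbb E\int p\,|\bar z-G|=\varepsilon_k(V).$$

*Step 2:* By Eq. (2),

$$e^{-|t|^2/2}M_\lambda(t)=\frac{p(y+t)}{p(y)},\qquad\nabla\log M_\lambda(t)-b(t)=(\bar z-G)(y+t).$$

When we average Eq. (6) over $y\sim p$, the denominator $p(y)$ cancels. Hence

$$\mathbb E\,\mathcal L(\lambda)=c\,\big(\varepsilon_k(V)+\varepsilon\big),\qquad c:=\int\omega(t)e^{-\gamma|t|^2/2}dt<\infty.$$

Put $\Lambda:=\mathcal L(\lambda)+\mathcal L(\hat\lambda)$. Since $\mathcal L(\hat\lambda)\le\mathcal L(\lambda)+\varepsilon$, we obtain

$$\mathbb E\Lambda\le(2c+1)\big(\varepsilon_k(V)+\varepsilon\big). \tag{13}$$

*Step 3:* Apply Lemma 3 to $\lambda$ and $\lambda'=\hat\lambda$, with $1/\tau=1+\gamma-\alpha$. Then $P=e^{-(1+\gamma)|t|^2/2}M_\lambda$, and similarly for $P'$. The triangle inequality gives

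$$\min(P,P')\,|\nabla\log(P/P')|\le P\,|\nabla\log M_\lambda-b|+P'\,|\nabla\log M_{\hat\lambda}-b|.$$

Thus $D\le\Lambda$. The second term in Eq. (6) gives $\mathcal M\le\Lambda/\varepsilon$. As $\varepsilon\le1$, Lemma 3 yields

$$\|(\lambda-\hat\lambda)*N_\theta\|_1\le C\Big(1+\big(\eta(\tau-\sigma)\big)^{-d/2}\Big)\,\varepsilon^{\beta-1}\Lambda. \tag{14}$$

For part (a), take $\theta=\alpha$ and $\eta=\gamma\tau$. Then $\sigma/\tau=\alpha/(1+\gamma)$, so

$$\beta=\frac{\alpha}{1+\gamma}-\gamma\ge\alpha-2\gamma>0.$$

The left side of Eq. (14) equals $2\,\mathrm{TV}(\pi_k^V,\hat\pi_k)$. Taking expectations and using Eq. (13) proves Eq. (11).

For part (b), we have $\tau=1/2$. Take $0<\theta\le1$ and $\eta=\sigma/2$. Then $\theta/6\le\sigma\le1/6$ and $\beta=\sigma$. Adding $\mathcal N(0,\theta I)$ noise moves a measure by at most $\sqrt{d\theta}$ in $d_{BL}$. Hence Eq. (13) and Eq. (14) give

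$$\mathbb E\,d_{BL}(\pi_k^V,\hat\pi_k)\le2\sqrt{d\theta}+C(d)\,\theta^{-d/2}\varepsilon^{\theta/6}.$$

Put $\ell=\log(1/\varepsilon)$ and choose $\theta=6(d+1)(\log\ell)/\ell$, which lies in $[1/\ell,1]$ for small $\varepsilon$. The last term is then at most $C(d)\,\ell^{-1}$, and Eq. (12) follows. □

**Remark 1.**

- Only the error in the subspace $V$ enters. In a large system, the posterior of one observed coordinate can be recovered as soon as that coordinate is estimated accurately.
- The proof uses only Assumption 1. The signal need not be Markov, and it may be driven by past observation noises.
- Taking the whole history as the hidden state shows that the decoder works for any causal estimator.

**Corollary 1.** *Let $h(x)=Hx$ with $m=n$ and $H$ invertible. Suppose that $Hg(x)Qg(x)^{\mathrm T}H^{\mathrm T}\succcurlyeq qI$ for all $x$, where $q>0$. Fix $0<\beta<\alpha$ and $0<\varepsilon\le1$. For every recursive filter there is a decoder $\hat\pi(s_{k-1},y_k)$, independent of $k$ and of $f$, with the following properties. Here $C=C(n,q,\beta)$.*

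- *If $\limsup_k\varepsilon_k\le\varepsilon$, then $\limsup_k\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(x_k|Y_k),\hat\pi\big)\le C\varepsilon^\beta$.*
- *If the mean square loss, averaged over a finite horizon, exceeds its optimal value by at most $\varepsilon^2/\|H\|^2$, then the average total variation error on that horizon is at most $C\varepsilon^\beta$.*

*Proof.* Apply Eq. (11) with $V=\mathbb R^n$ and $\gamma=(\alpha-\beta)/2$, and map the output by $H^{-1}$. For the second claim, Eq. (4) and the Cauchy–Schwarz inequality bound the average of $\varepsilon_k$ by $\varepsilon$. □

## IV. Unobserved Coordinates and FDFs

### A. Approximate sufficiency

Unobserved coordinates influence later observations, so we now use the accuracy of the network at later times. Let $\mathbb P^\rho$ be the law of $(y_1,y_2,\dots)$ when $x_1\sim\rho$.

**Definition 1** (Observability, cf. [20]). *System Eq. (1) is observable if $\mathbb P^\rho=\mathbb P^{\rho'}$ implies $\rho=\rho'$.*

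**Theorem 2.** *Let Eq. (3) be a recursive filter for system Eq. (1).*

*(a) For all $k\ge1$, $T\ge0$ and $r>0$,*

$$\mathbb E\,\mathrm{TV}\Big(\mathrm{Law}(y_k,\dots,y_{k+T}|Y_{k-1}),\ \mathrm{Law}(y_k,\dots,y_{k+T}|s_{k-1})\Big)\le2\sum_{j=k}^{k+T}\Big(\frac{\varepsilon_j}{\vartheta(r)}+\mathbb P(|z_j|>r)\Big). \tag{15}$$

*(b) Suppose that $g=I$, $Q\succ0$, the system is observable, and the laws of the $x_k$ are tight. For every $\delta>0$ there are $\varepsilon>0$ and $T$, depending only on $\delta$ and the system, with the following property. If $\varepsilon_j\le\varepsilon$ for $k\le j\le k+T$, then*

$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(x_k|Y_k),\ \mathrm{Law}(x_k|s_{k-1},y_k)\big)\le\delta.$$

*Proof.* We prove a bound for one observation, sum it over time, and finish by compactness.

*Step 1:* Fix $j\ge k$. Let $\mathcal S$ be generated by $(s_{k-1},y_k,\dots,y_{j-1})$. Let $p$ and $\bar p$ be the densities of $y_j$ given $Y_{j-1}$ and given $\mathcal S$, respectively. Write $\bar p=\bar\nu*N_1$, where $\bar\nu=\mathrm{Law}(z_j|\mathcal S)$.

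The output $\hat z_j$ is a function of $\mathcal S$ and $y_j$. By Jensen's inequality it is within $\varepsilon_j$ of $\mathbb E[z_j|\mathcal S,y_j]$ in $L_1$. Put $W=p/\bar p$. Eq. (2) now gives

$$\mathbb E\int p\,|\nabla\log W|\le2\varepsilon_j.$$

Define

$$a=W*N_1,\qquad o(\xi)=\int|W(y)-a(\xi)|\,N_1(y-\xi)\,dy,\qquad J=\int o\,d\bar\nu.$$

By Eq. (5), $J\le\sqrt{\pi/2}\int\bar p\,|\nabla W|$, and therefore $\mathbb EJ\le\sqrt{2\pi}\,\varepsilon_j$. Since $\int a\,d\bar\nu=1$,

$$\|p-\bar p\|_1\le J+\iint|a(\xi)-a(\xi')|\,\bar\nu(d\xi)\bar\nu(d\xi'). \tag{16}$$

If $|\xi|,|\xi'|\le r$, the minimum of $N_1(\cdot-\xi)$ and $N_1(\cdot-\xi')$ has integral at least $2\vartheta(r)$. Thus

$$2\vartheta(r)\,|a(\xi)-a(\xi')|\le o(\xi)+o(\xi').$$

These pairs contribute at most $J/\vartheta(r)$ to the double integral. The remaining pairs contribute at most $2\int_{|\xi|>r}(a+1)\,d\bar\nu$. Since $\mathbb E[p|\mathcal S]=\bar p$, we have $\mathbb E[a(\xi)|\mathcal S]=1$, so this term has expectation $4\mathbb P(|z_j|>r)$. Using $\vartheta(r)\le1/2$, we obtain

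$$\mathbb E\|p-\bar p\|_1\le\frac{4\varepsilon_j}{\vartheta(r)}+4\mathbb P(|z_j|>r). \tag{17}$$

*Step 2:* The two joint densities in Eq. (15) are the products over $j$ of the densities $p$ and $\bar p$ above. Replacing one factor at a time bounds their expected $L^1$ distance by the sum of Eq. (17) over $j$. This proves (a).

*Step 3:* Put $\rho=\mathrm{Law}(x_k|Y_{k-1})$ and $\bar\rho=\mathrm{Law}(x_k|s_{k-1})$. Each is the convolution of $\mathcal N(0,Q)$ with a conditional law of $f(x_{k-1})$. The laws of $f(x_{k-1})=x_k-w_{k-1}$ are tight. Hence Markov's inequality and Prokhorov's theorem give a weakly compact set, independent of $k$ and of the filter, that contains both conditional laws with probability at least $1-\delta/8$.

Convolution with $\mathcal N(0,Q)$ is continuous from the weak topology to total variation. So there is a set $\mathcal K$, compact in total variation, with

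$$\mathbb P(\rho,\bar\rho\in\mathcal K)\ge1-\delta/8.$$

For the same reason, the laws of $x_j$, $j\ge1$, are relatively compact in total variation. This implies $\sup_j\mathbb P(|z_j|>r)\to0$ as $r\to\infty$.

Let $d_T(\rho,\rho')$ be the total variation distance between the laws of the first $T+1$ observations under $\mathbb P^\rho$ and $\mathbb P^{\rho'}$. It is continuous in total variation and nondecreasing in $T$. By observability, it is eventually positive when $\rho\ne\rho'$. Compactness gives $T$ and $c>0$ such that $d_T\ge c$ on all pairs in $\mathcal K$ at distance at least $\delta/8$. Therefore

$$\mathbb E\,\mathrm{TV}(\rho,\bar\rho)\le\delta/4+c^{-1}\mathbb E\,d_T(\rho,\bar\rho).$$

By the Markov property, $\mathbb E\,d_T(\rho,\bar\rho)$ is the left side of Eq. (15). Choosing first $r$ and then $\varepsilon$ makes $\mathbb E\,\mathrm{TV}(\rho,\bar\rho)\le\delta/2$.

Finally, the joint laws of $(x_k,y_k)$ under $\rho$ and $\bar\rho$ are at distance $\mathrm{TV}(\rho,\bar\rho)$. Conditioning on $y_k$ at most doubles the expected distance. This proves (b). □

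**Example 1.** A system with an injective sensor is observable, since the law of $y_1$ determines that of $h(x_1)$.

For a partially observed example, split $x$ into blocks $x^1,\dots,x^p\in\mathbb R^m$, and let $y_k=x_k^1+v_k$. Let $g=I$ and

$$x_k^i=x_{k-1}^{i+1}+f_i(x_{k-1}^1,\dots,x_{k-1}^i)+w_{k-1}^i,\qquad i<p,$$

with Borel $f_i$ and an arbitrary drift in the last block. Discretized mechanical systems observed through their positions can be written in this form.

To check observability, put

$$Z_i=(x_1^1,\dots,x_{j-1}^1,\ x_j^1,\dots,x_j^i),\qquad j=p-i+1.$$

Gaussian deconvolution recovers the law of $Z_1$ from that of the observations. Suppose that the law of $Z_i$ is known, with $i<p$. We deconvolve the independent noise $w_{j-1}$ from its last $i$ blocks, and solve successively for $x_{j-1}^2,\dots,x_{j-1}^{i+1}$. This gives the law of $Z_{i+1}$. Finally, $Z_p=x_1$.

### B. Finite dimensional filters

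As in [1], an FDF is a finite dimensional recursive statistic that determines $\mathrm{Law}(x_k|Y_k)$.

**Corollary 2.** *Let system Eq. (1) be observable. If a recursive filter with hidden state in $\mathbb R^r$ has $\varepsilon_k=0$ for all $k$, then $(s_{k-1},y_k)$ is an FDF of dimension $r+m$. Hence $\mathbb E[h(x_k)|Y_k]$ has an exact finite dimensional recursion if and only if the system has an FDF.*

*Proof.* Call $\rho$ *compatible* with $s$ if, under $\mathbb P^\rho$, the recursion started at $s$ outputs the conditional mean of the sensor value almost surely at all times.

Suppose that $\rho$ and $\rho'$ are both compatible with $s$. The observations have positive densities under both laws. By Eq. (2), for almost every past, the two conditional densities of the next observation have the same logarithmic gradient. They are therefore equal. Hence $\mathbb P^\rho=\mathbb P^{\rho'}$, and so $\rho=\rho'$.

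By the Markov property, $\mathrm{Law}(x_k|Y_{k-1})$ is almost surely compatible with $s_{k-1}$. It is thus a fixed function of $s_{k-1}$. Bayes' rule then determines the posterior from $(s_{k-1},y_k)$, and this pair evolves recursively.

Conversely, an FDF determines every conditional mean. □

**Remark 2.** Marcus and Willsky [21] found finite dimensional recursions for conditional means of certain nonlinear functionals in continuous time. Those functionals do not feed back into the observations. Corollary 2 shows that, for an observable system Eq. (1), asking only for the mean of the sensor value saves at most $m$ dimensions.

## V. Optimality of the Rates

The following theorem applies to every decoder, including one that knows the system. Its proof uses the oscillating perturbations familiar from deconvolution lower bounds [22].

**Theorem 3.** *For every $q\ge0$ there is $c>0$ with the following property. For all sufficiently small $\varepsilon$, there exist*

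- *a system Eq. (1) with $n=4$, $m=2$ and a linear sensor, satisfying Assumption 1 with level $q$;*
- *a linear recursive filter with $\varepsilon_k\le\varepsilon$ for all $k$;*
- *a line $V\subset\mathbb R^2$;*

*such that every decoder $\hat\pi(s_{k-1},y_k)$ satisfies, for all $k\ge3$,*

$$\mathbb E\,\mathrm{TV}(\pi_k^V,\hat\pi)\ge c\Big(\frac{\varepsilon}{\sqrt{\log(1/\varepsilon)}}\Big)^{\alpha}\quad\text{if }q>0,$$

$$\mathbb E\,d_{BL}(\pi_k^V,\hat\pi)\ge\frac c{\sqrt{\log(1/\varepsilon)}}\quad\text{if }q=0.$$

*Proof.* We hide past information in a rapid oscillation of the predictive density.

*Step 1:* Let $K$ be large and put $T=1+q$. By a quantile transform, choose $F$ such that, for $\xi\sim\mathcal N(0,T)$, the variable $F(\pm1,\xi)$ has density

$$N_{K^2}(u)\,(1\pm\sin Ku).$$

Let $x_k^2$ and $x_k^3$ be independent $\mathcal N(0,T)$ white noises, and define

$$x_k^1=F(\operatorname{sign}x_{k-1}^4,\,x_{k-1}^3)+\sqrt q\,w_{k-1}^1,\qquad x_k^4=x_{k-1}^2+w_{k-1}^4,$$

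where $w^1,w^4$ are standard white noises. Take $x_0\sim\mathcal N(0,TI)$ and $h(x)=(x^1,x^2)$. Let $V$ be the first coordinate axis.

For $k\ge3$, put

$$M=\mathbb E[\operatorname{sign}x_{k-1}^4\,|\,y_{k-2}^2].$$

Its law is symmetric and does not depend on $K$, and $\mathbb E|M|>0$. For $k\le2$, put $M=0$. Given $Y_{k-1}$, the drift term of $x_k^1$ has density $N_{K^2}(u)(1+M\sin Ku)$. Its convolution with $\mathcal N(0,\theta)$ has density

$$N_{K^2+\theta}(u)\big(1+M\kappa_\theta\sin K_\theta u\big),\qquad K_\theta=\frac{K^3}{K^2+\theta},\quad\kappa_\theta=\exp\Big(-\frac{\theta K^4}{2(K^2+\theta)}\Big). \tag{18}$$

Note that $e^{-\theta K^2/2}\le\kappa_\theta\le e^{\theta^2/2}e^{-\theta K^2/2}$.

*Step 2:* Take $s_k=y_k$ and

$$\hat z_k=\Big(\frac{K^2+q}{K^2+T}\,y_k^1,\ \frac T{T+1}\,y_k^2\Big).$$

The second coordinate is the exact conditional mean. By Eq. (2) and Eq. (18), the error of the first is

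$$\big|\partial_y\log(1+M\kappa_T\sin K_Ty)\big|\le2K\kappa_T$$

once $\kappa_T\le1/2$. Choose $K$ such that $2K\kappa_T=\varepsilon$. Then $K$ is of order $\sqrt{\log(1/\varepsilon)}$, and $\kappa_q\ge c(\varepsilon/K)^\alpha$.

*Step 3:* Write $y=y_k^1$, $B=\kappa_T\sin K_Ty$ and $\psi(u)=\sin K_qu$. The posterior of $x_k^1$ is

$$\pi_M(du)=\frac{1+M\kappa_q\psi(u)}{1+MB}\,\pi_0(du),$$

where $\pi_0$ is Gaussian with variance at least $1/2$. For large $K$ we have $\pi_0(\psi^2)\ge1/4$ and $\kappa_T\le\kappa_q/8$. Therefore

$$|\pi_M(\psi)-\pi_{-M}(\psi)|=\frac{2|M|\,|\kappa_q\pi_0(\psi^2)-B\pi_0(\psi)|}{1-M^2B^2}\ge\frac{|M|\kappa_q}4. \tag{19}$$

Besides $y$, the decoder sees only $(y_{k-1},y_k^2)$, which is independent of $(M,y)$. Given $M$, the density of $y$ is at least $N_{K^2+T}/2$. Let $\mathbb E_0$ denote expectation when $y$ instead has density $N_{K^2+T}$, independently of $M$. For either distance, the symmetry of $M$ and the triangle inequality give

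$$\mathbb E\,\mathrm{dist}(\pi_M,\hat\pi)\ge\tfrac12\mathbb E_0\,\mathrm{dist}(\pi_M,\hat\pi)\ge\tfrac14\mathbb E_0\,\mathrm{dist}(\pi_M,\pi_{-M}).$$

Since $|\psi|\le1$, Eq. (19) gives the bound in total variation. For $q=0$ we have $\kappa_q=1$, and the test function $\psi/K$ gives the bound in $d_{BL}$. □

**Remark 3.** The tail term in Eq. (15) cannot be removed uniformly over systems. In the construction above, replace $F$ by $K\operatorname{sign}x^4$, and estimate $x_k^1$ by

$$(1-\alpha)K\operatorname{sign}y+\alpha y.$$

The error tends to zero as $K\to\infty$. Yet the predictive laws of $y$ for $M$ and $-M$ are at a distance tending to $|M|$. An accurate filter may therefore forget the weights of distant modes of the prediction. By Theorem 1, it still cannot forget the posterior of the sensor value.

## VI. Conclusion

We have shown that, in Gaussian observation noise, accurate estimation of the sensor value forces a recursive filter to encode its posterior marginals. They can be extracted from the trained network by convex optimization. For linear sensors with process noise of level $q>0$, the optimal exponent is $q/(1+q)$. For observable systems, the FDF assumed in [1] is also necessary for an exact recursion for the mean of the sensor value.

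Several questions remain. Algorithm 1 is an infinite dimensional convex program, and we have not bounded the cost of discretizing it. The constants in Theorem 1 depend on the dimension of the decoded marginal. Theorem 2(b) gives no rate for unobserved coordinates.

## Appendix A: Proof of Lemma 1

For $\operatorname{Re}\zeta>0$, let

$$N_\zeta(x)=(2\pi\zeta)^{-d/2}e^{-|x|^2/(2\zeta)}.$$

These kernels form a holomorphic convolution semigroup, and $\|N_\zeta\|_1=(|\zeta|/\operatorname{Re}\zeta)^{d/2}$. For a measurable $\psi$ with $|\psi|\le1$, the function

$$\Psi(\zeta)=(\zeta+\tau)^{-d/2}\int\psi\,(\Delta*N_\zeta)$$

is holomorphic and bounded on the strip $\eta\le\operatorname{Re}\zeta\le\tau+\eta$.

On the left boundary, $|\Psi|\le\eta^{-d/2}\|\Delta\|_1$. On the right boundary we write $N_\zeta=N_\tau*N_{\zeta-\tau}$ and obtain $|\Psi|\le\eta^{-d/2}\|\Delta*N_\tau\|_1$. Hadamard's three lines theorem gives

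$$|\Psi(\sigma)|\le\eta^{-d/2}\,\|\Delta*N_\tau\|_1^\beta\,\|\Delta\|_1^{1-\beta}.$$

Take the supremum over $\psi$ and use $\sigma+\tau\le2\tau$. □

## Appendix B: Proof of Lemma 2

Let $\Omega$ and $B$ be the closed balls with center $\xi$ and radii $\max(|\xi|,1)$ and $1$, respectively. Then $0\in\Omega$ and $B\subset\Omega$. Write $\chi_\Omega$ and $\chi_B$ for the averages of $\chi$ over these balls.

The potential estimate [23, Lemma 7.16] states that

$$|\chi(x)-\chi_\Omega|\le C_d\int_\Omega|x-t|^{1-d}\,|\nabla\chi(t)|\,dt$$

for almost every $x\in\Omega$. Since $\chi$ is Lipschitz on $\Omega$, both sides are continuous, and the estimate holds for every $x\in\Omega$.

We apply it at $x=0$, and also average it over $x\in B$. Since $\sup_t\int_B|x-t|^{1-d}dx\le C_d$, we obtain

$$|\chi(0)-\chi_B|\le C\int_\Omega\omega\,|\nabla\chi|.$$

For $t\in\Omega$ we have $N_\tau(\xi)\le e^{1/(2\tau)}N_\tau(t-\xi)$. Hence

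$$N_\tau(\xi)\,|\chi(0)-\chi_B|\le C\int\omega(t)\,|\nabla\chi(t)|\,N_\tau(t-\xi)\,dt.$$

Finally, the uniform density on $B$ is at most $CN_\tau(\cdot-\xi)$. By Eq. (5),

$$|\chi_B-(\chi*N_\tau)(\xi)|\le C\int|\nabla\chi(t)|\,N_\tau(t-\xi)\,dt.$$

Since $N_\tau(\xi)\le(2\pi\tau)^{-d/2}$ and $\omega\ge1$, the last two inequalities prove the lemma. □
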